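# Entropy Contraction, Burn-in, and Bayesian Lassos

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gibbs samplers for the Bayesian lasso, group lasso, fused lasso and elastic net are known to be geometrically ergodic. Here we find the order of the worst-case rate in relative entropy, for a class of priors that contains all four and allows any number of overlapping penalty terms. With $n$ observations, each iteration of the two-block sampler multiplies the relative entropy to the posterior by at most $1-c/n$. The constant $c$ is absolute: it does not depend on the number of predictors $p$, the design, the response, the penalty or the tuning parameters. The order $1/n$ cannot be improved. From any starting point whose scaled penalty is $S_0$, the sampler reaches accuracy $\varepsilon$ in $O(n\log(n/\varepsilon)+\log(1+p+S_0))$ iterations, and the term $\log p$ is necessary. We also bound the rates of the other standard scans, and prove geometric convergence when a common tuning parameter is sampled.

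**Keywords:** Gibbs Sampling, Geometric Ergodicity, Relative Entropy, Fused Lasso, Optimal Transport

## 1 Introduction

Standard errors for a Bayesian lasso are computed from the output of a Gibbs sampler, so their reliability depends on how quickly the sampler forgets its starting value. The question matters most when there are many more predictors than observations. We study it in the regression model

$$y=\mu\mathbf 1_n+X\beta+\epsilon,\qquad \epsilon\sim N_n(0,\sigma^2I), \tag{1}$$

where $X$ is $n\times p$ with centered columns. We write $\tilde y=y-\bar y\mathbf 1_n$.

### 1.1 Geometric Ergodicity

Park and Casella (2008) gave a Gibbs sampler for the lasso, and Kyung, Gill, Ghosh and Casella (2010) extended it to the group lasso, the fused lasso and the elastic net. Proposition 4.2 of the latter paper asserts that the lasso sampler with blocks $(\beta,\mu)$ and $(\sigma^2,\tau)$ is geometrically ergodic. It gives no rate.

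Khare and Hobert (2013) found an error in that proof, and established geometric ergodicity of the three-block lasso sampler by another method. Roy and Chakraborty (2017) treated the elastic net. Vats (2017) treated the fused, group and sparse group lassos, and corrected the mixing distribution for the fused lasso. Rajaratnam *et al.* (2019) introduced a two-block sampler that draws $(\beta,\sigma^2)$ jointly at no extra cost. Jin and Tan (2021) proved that it is geometrically ergodic for the fused, group and sparse group priors.

### 1.2 Rates of Convergence

The closest quantitative result is that of Lee and Zhang (2024), for the two-block sampler and the ordinary lasso. With a proper prior on $\sigma^2$ and polynomially bounded data, they show that $O(p^2(p\log p+n\log n)^2\log(\eta/\varepsilon))$ iterations suffice from an $\eta$-warm start. From their implementable starting distribution the bound is $p^2(n+p)^3$, up to logarithms. Cui and Qin (2025) give polynomial bounds for other log-concave likelihoods. Both papers transfer an isoperimetric inequality to the posterior from a simpler measure. We know of no published polynomial bound for the fused lasso sampler.

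Entropy contraction is stronger than a spectral gap. It was proved for Gibbs samplers with strongly log-concave targets by Ascolani, Lavenant and Zanella (2024), and for probit regression with normal priors by Ascolani and Zanella (2025). Lasso posteriors are not smooth, and need not be strongly log-concave when $p>n$.

### 1.3 Summary

Section 2 puts the lassos into one hierarchy. Section 3 states the main theorem, the matching lower bounds, and the consequences for other samplers. Section 4 describes the method and its limits. All proofs are in the Appendix.

## 2 Hierarchical Models and Gibbs Samplers

Let $D_1,\dots,D_m$ be matrices with $p$ columns, and let $A_0$ be nonnegative definite, with $A_0+\sum_kD_k'D_k$ positive definite. Give $\mu$ a flat prior, and take

$$\pi(\beta\mid\sigma^2)\propto\sigma^{-p}\exp\Big(-\frac1\sigma\sum_{k=1}^m\|D_k\beta\|-\frac{\beta'A_0\beta}{2\sigma^2}\Big),\qquad \pi(\sigma^2)\propto(\sigma^2)^{-\alpha-1}e^{-b/\sigma^2}, \tag{2}$$

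with $\alpha,b\ge0$. We assume throughout that

$$N:=n-1+2\alpha\ge1,\qquad \|\tilde y\|^2+b>0 .$$

The usual prior $1/\sigma^2$ gives $N=n-1$. Table 1 lists four special cases. Overlapping groups, and differences along the edges of any graph, may also be included.

**Table 1:** The four lassos as instances of (2).

| Model | Vectors $D_k\beta$ | $A_0$ |
|---|---|---|
| Lasso | $\lambda\beta_j$ | $0$ |
| Group lasso | $\lambda\beta_{G_k}$ | $0$ |
| Fused lasso | $\lambda_1\beta_j$ and $\lambda_2(\beta_{j+1}-\beta_j)$ | $0$ |
| Elastic net | $\lambda_1\beta_j$ | $\lambda_2I$ |

As in Park and Casella (2008) and Lee and Zhang (2024), we use the coordinates $x=(\theta,\rho)=(\beta/\sigma,1/\sigma)$. Append a zero column to each $D_k$, and put

$$a_k(x)=\|D_kx\|,\qquad \kappa=N-1,\qquad x'Ax=\|\rho\tilde y-X\theta\|^2+\theta'A_0\theta+2b\rho^2 .$$

With $\mu$ integrated out, the posterior is

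$$\pi(x)\propto\rho^{\kappa}\exp\Big(-\tfrac12x'Ax-\sum_ka_k(x)\Big),\qquad\rho>0. \tag{3}$$

It is proper because $A+\sum_kD_k'D_k$ is positive definite. The identity of Andrews and Mallows (1974),

$$e^{-a}=\sqrt{2/\pi}\int_0^\infty\exp\big(-a^2/(2\tau^2)-\tau^2/2\big)\,d\tau, \tag{4}$$

shows that (3) is a marginal of

$$\pi(x,\tau)\propto\rho^\kappa\exp\big(-\tfrac12x'M(\tau)x-\tfrac12\|\tau\|^2\big),\qquad M(\tau)=A+\sum_k\tau_k^{-2}D_k'D_k. \tag{5}$$

Our $\tau_k$ are the customary latent scales multiplied by their tuning parameters.

The *two-block sampler* draws $\tau\mid x$ and then $x\mid\tau$. The first step uses independent inverse Gaussian variables, and the second is a normal–inverted gamma draw. We write $K$ for the kernel from $x$ to $\tau$, and $P$ for the resulting kernel on $x$.

## 3 Convergence of the Lasso Gibbs Samplers

Let $H(\nu\mid\pi)=\int\log(d\nu/d\pi)\,d\nu$. By Pinsker's inequality, the total variation distance is at most $\sqrt{H/2}$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

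**Theorem 3.1.** *For every $X$, $y$ and prior (2), the two-block sampler has the following properties.*

*(a) For every initial distribution $\nu$,*
$$H(\nu P\mid\pi)\le\Big(1-\frac cN\Big)H(\nu\mid\pi).$$
*The spectral gap of $P$ is also at least $c/N$.*

*(b) Let $x_0=(\beta_0/\sigma_0,1/\sigma_0)$ be any starting point, let $S_0=\sum_k\|D_k\beta_0\|/\sigma_0$, and let $0<\varepsilon<1$. Then $H(P^t(x_0,\cdot)\mid\pi)\le\varepsilon$ whenever*
$$t\ge C\big[N\log(2N/\varepsilon)+\log(1+p+S_0)\big].$$

Thus a chain started at $\beta_0=0$ needs $O(n\log n)$ iterations under the usual prior, even if $p$ is exponential in $n$. The number $m$ of penalty terms plays no role. Neither the rate in (a) nor the dependence on $p$ in (b) can be improved.

**Proposition 3.2.** *Consider the ordinary lasso with $\alpha=b=0$.*

*(a) For each $n\ge2$ there are data with $p=2$, and a value of $\lambda$, for which the spectral gap is at most $15/N$. In that example $\sup_\nu H(\nu P\mid\pi)/H(\nu\mid\pi)\ge1-30/N$.*

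*(b) For all data and all sufficiently large $\lambda$, the chain started at $\beta_0=0$ is at total variation distance at least $1/2$ from $\pi$ for $t\le c\log p$.*

### 3.1 Other Scans

The next result includes the blocking in Proposition 4.2 of Kyung *et al.* (2010), and the three-block samplers of Section 1.1. The intercept may be integrated out or updated with $\beta$.

**Corollary 3.3.** *For every prior (2), each deterministic scan through $\beta$, $\sigma^2$ and $\tau$, with or without merging two of these blocks, has operator norm at most $1-c/(N+p)$ on the mean-zero functions in $L^2(\pi)$.*

### 3.2 Tuning Parameters

In their applications, Kyung *et al.* (2010) also sample the tuning parameter. Let $A_0=0$, replace each $D_k$ by $\lambda D_k$, and give $\lambda^2$ a gamma$(r_0,\delta_0)$ prior with $r_0,\delta_0>0$. In terms of the customary scales $\tilde\tau=\tau/\lambda$, the additional update is
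$$\lambda^2\mid x,\tilde\tau\sim\text{gamma}\Big(\frac{p+m}2+r_0,\ \frac{\|\tilde\tau\|^2}2+\delta_0\Big).$$

**Corollary 3.4.** *Whenever the posterior is proper, each deterministic scan through $\beta,\sigma^2,\tilde\tau,\lambda$ has operator norm less than one on the mean-zero functions in $L^2(\pi)$.*

## 4 Discussion

The proof compares the posterior with the measure obtained by deleting the factor $\rho^\kappa$ from (3). That measure is a mixture of centered normals, and lies within relative entropy $O(N)$ of the posterior for all data. We prove a dimension-free transport inequality for it. Log-concavity then turns cheap transport into entropy contraction for the posterior.

Several ideas are borrowed. That concentration and convexity together give isoperimetry is the principle of Milman (2009), and we implement it with the interpolation of McCann (1997). Normal mixtures were used to prove geometric inequalities by Eskenazis, Nayar and Tkocz (2018) and by Barthe and Klartag (2019). Our auxiliary variable $z$ comes from the uniform mixture form of the Laplace law, used for the lasso by Mallick and Yi (2014). Other standard tools are credited where they appear.

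We have not computed the absolute constants, and we do not know whether $N\log N$ can be replaced by $N$ in Theorem 3.1(b). The rate in Corollary 3.3 is not claimed to be optimal. Corollary 3.4 gives no uniform rate, and covers only one sampled tuning parameter.

## References

Ambrosio, L., Gigli, N. and Savaré, G. (2008). *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd Edition. Birkhäuser.

Andrews, D. F. and Mallows, C. L. (1974). Scale Mixtures of Normal Distributions. *J. Roy. Statist. Soc. B* **36**, 99–102.

Ascolani, F., Lavenant, H. and Zanella, G. (2024). Entropy Contraction of the Gibbs Sampler under Log-Concavity. arXiv:2410.00858.

Ascolani, F. and Zanella, G. (2025). Mixing Times of Data-Augmentation Gibbs Samplers for High-Dimensional Probit Regression. arXiv:2505.14343.

Bakry, D., Coulhon, T., Ledoux, M. and Saloff-Coste, L. (1995). Sobolev Inequalities in Disguise. *Indiana Univ. Math. J.* **44**, 1033–1074.

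Barthe, F. and Klartag, B. (2019). Spectral Gaps, Symmetries and Log-Concave Perturbations. arXiv:1907.01823.

Bobkov, S. G. (1999). Isoperimetric and Analytic Inequalities for Log-Concave Probability Measures. *Ann. Probab.* **27**, 1903–1921.

Bobkov, S. G., Gentil, I. and Ledoux, M. (2001). Hypercontractivity of Hamilton–Jacobi Equations. *J. Math. Pures Appl.* **80**, 669–696.

Borell, C. (1973). Complements of Lyapunov's Inequality. *Math. Ann.* **205**, 323–331.

Cordero-Erausquin, D. (2002). Some Applications of Mass Transport to Gaussian-Type Inequalities. *Arch. Ration. Mech. Anal.* **161**, 257–269.

Cui, J. and Qin, Q. (2025). Convergence Analysis of Data Augmentation Algorithms in Bayesian Lasso Models with Log-Concave Likelihoods. arXiv:2512.20041.

Eskenazis, A., Nayar, P. and Tkocz, T. (2018). Gaussian Mixtures: Entropy and Geometric Inequalities. *Ann. Probab.* **46**, 2908–2945.

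Jin, R. and Tan, A. (2021). Fast Markov Chain Monte Carlo for High-Dimensional Bayesian Regression Models with Shrinkage Priors. *J. Comput. Graph. Statist.* **30**. arXiv:1903.06964.

Khare, K. and Hobert, J. P. (2013). Geometric Ergodicity of the Bayesian Lasso. *Electron. J. Statist.* **7**, 2150–2163.

Kyung, M., Gill, J., Ghosh, M. and Casella, G. (2010). Penalized Regression, Standard Errors, and Bayesian Lassos. *Bayesian Anal.* **5**, 369–412.

Lawler, G. F. and Sokal, A. D. (1988). Bounds on the $L^2$ Spectrum for Markov Chains and Markov Processes. *Trans. Amer. Math. Soc.* **309**, 557–580.

Lee, H. and Zhang, K. (2024). Fast Mixing of Data Augmentation Algorithms: Bayesian Probit, Logit, and Lasso Regression. arXiv:2412.07999.

Mallick, H. and Yi, N. (2014). A New Bayesian Lasso. *Stat. Interface* **7**, 571–582.

McCann, R. J. (1997). A Convexity Principle for Interacting Gases. *Adv. Math.* **128**, 153–179.

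Milman, E. (2009). On the Role of Convexity in Isoperimetry, Spectral Gap and Concentration. *Invent. Math.* **177**, 1–43.

Park, T. and Casella, G. (2008). The Bayesian Lasso. *J. Amer. Statist. Assoc.* **103**, 681–686.

Rajaratnam, B., Sparks, D., Khare, K. and Zhang, L. (2019). Uncertainty Quantification for Modern High-Dimensional Regression via Scalable Bayesian Methods. *J. Comput. Graph. Statist.* **28**, 174–184.

Roy, V. and Chakraborty, S. (2017). Selection of Tuning Parameters, Solution Paths and Standard Errors for Bayesian Lassos. *Bayesian Anal.* **12**, 753–778.

Vats, D. (2017). Geometric Ergodicity of Gibbs Samplers in Bayesian Penalized Regression Models. *Electron. J. Statist.* **11**, 4033–4064.

Villani, C. (2009). *Optimal Transport: Old and New*. Springer.

# Appendix

## 1. Preliminaries

We use the same letter for a joint law and its marginals, and write $\operatorname{Ent}F=E[F\log F]-EF\log EF$. We often use the variational inequality

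$$E_\nu\psi\le H(\nu\mid\pi)+\log E_\pi e^\psi. \tag{6}$$

Let $\nu=f\pi$ be a law of $x$ with finite relative entropy. Then $\nu K$ has density $\bar f=E[f\mid\tau]$ with respect to $\pi$. The entropy lost in this half step is

$$\mathcal D(\nu)=H(\nu\mid\pi)-H(\nu K\mid\pi)=E\operatorname{Ent}(f\mid\tau)=E[f\log(f/\bar f)].$$

Data processing gives $H(\nu P\mid\pi)\le H(\nu\mid\pi)-\mathcal D(\nu)$. The Dirichlet form of $P$ is $\mathcal E(g)=E\operatorname{Var}(g\mid\tau)$. Since $\operatorname{Ent}F\ge\operatorname{Var}\sqrt F$, we have $\mathcal D(\nu)\ge\mathcal E(\sqrt f)$.

**An auxiliary variable.** For the analysis only, introduce $z\in(0,\infty)^m$ by

$$\pi(x,z,\tau)\propto\rho^\kappa e^{-x'Ax/2}\prod_k1\{z_k>a_k(x)\}\frac{z_k}{\tau_k^2}\exp\Big(-\frac{z_k^2}{2\tau_k^2}-\frac{\tau_k^2}2\Big).$$

Integrating out $z$ returns (5). From (4) and its derivative in $a$ we obtain the following facts.

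1. $x$ and $\tau$ are independent given $z$.
2. Given $x$, the differences $z_k-a_k$ are independent standard exponentials. The density of $(x,z)$ is log-concave, and hence so is that of $z$.
3. Given $(x,\tau)$, we may write $z_k^2=a_k^2+\tau_k^2(v_{k1}^2+v_{k2}^2)$, with independent standard half-normal $v_{ki}$.
4. Given $z$, the $\tau_k^2$ are independent inverse Gaussians with mean $z_k$ and shape $z_k^2$. Thus
$$E[\tau_k^2\mid z]=z_k,\qquad E[\tau_k^{-2}\mid z]=z_k^{-1}+z_k^{-2}, \tag{7}$$
and the Fisher information for $z$ is diagonal with entries $z_k^{-1}+2z_k^{-2}$.

**The centered model.** Let $\pi_0$ be the same joint law with $\kappa$ replaced by $0$, and write $E_0$ and $\operatorname{Ent}_0$ accordingly. Facts 1–4 hold for $\pi_0$ too. Under $\pi_0$, the law of $x$ given $\tau$ is $N(0,M(\tau)^{-1})$ conditioned on $\rho>0$. The conditioning does not affect even functions such as the $a_k$. Finally,
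$$w:=d\pi/d\pi_0=\rho^\kappa/E_0\rho^\kappa .$$

## 2. Inequalities for the Centered Model

For $\tau>0$ and real $q$, define
$$h(\tau,q)=\sup_{r>-1}\big\{-3rq-2(r-\log(1+r))-\tfrac52\tau^2r^2\big\}.$$
This is nonnegative, convex in $q$, and zero at $q=0$. Dropping one or the other subtracted term shows that

$$h(\tau,q)\le q^2/\tau^2,\qquad\text{and}\qquad h(\tau,q)\le5q^2\ \text{ if }|q|\le\tfrac13. \tag{8}$$

**Lemma A.1.** *Let $F(x,\tau)$ be bounded above and below by positive constants and locally Lipschitz in $\tau$. Suppose that each $q_k=\tau_k\partial_{\tau_k}\log F$ is bounded by a polynomial. Then*
$$\operatorname{Ent}_0F\le7E_0\operatorname{Ent}_0(F\mid\tau)+E_0\Big[F\sum_kh(\tau_k,q_k)\Big].$$
*For a function of independent standard half-normal variables, the same inequality holds without the first term on the right.*

*Proof.* Put $s=\log\tau$ and $G(s)=\frac12\log\det M(\tau)$. By the Cauchy–Binet formula, $\det M$ is a polynomial in the $e^{-2s_k}$ with nonnegative coefficients. Hence $G$ is convex. In the coordinates $\xi_k=\tau_k^{1/3}$, the marginal density of $\pi_0$ is proportional to $e^{-V}$, where
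$$V(\xi)=G(3\log\xi)+\sum_k(\xi_k^6/2-2\log\xi_k).$$

Normalize so that $E_0F=1$, and put $g=E_0[F\mid\tau]$. Let $T$ be the Brenier map from $g\pi_0$ to $\pi_0$ in the coordinates $\xi$. We use the following tangent inequality (Cordero-Erausquin 2002; Ambrosio *et al.* 2008, Section 10.4). If $\phi_0,\phi_1$ are Lebesgue densities with finite second moments, $\phi_0$ has finite Fisher information, and $T$ is the Brenier map between them, then
$$\int\phi_1\log\phi_1\ge\int\phi_0\log\phi_0+\int(T-\xi)\cdot\nabla\phi_0 .$$
It applies here. Indeed, $\phi_0$ is at most a polynomial times $\prod_k\xi_k^2e^{-\xi_k^6/2}$, and $\xi_k\partial_k\log\phi_0$ is polynomially bounded. We obtain

$$\operatorname{Ent}_0g\le E_0\big[g\{-(T-\xi)\cdot\nabla\log g-B\}\big],\qquad B=V(T)-V(\xi)-(T-\xi)\cdot\nabla V(\xi). \tag{9}$$

Write $T_k=(1+r_k)\xi_k$ and $\ell_k=\log(1+r_k)$. Since $(1+r)^6-1-6r\ge5r^2$ for $r>-1$,
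$$B\ge G(s+3\ell)-G(s)-3r\cdot\nabla G(s)+\sum_k\{2(r_k-\ell_k)+\tfrac52\tau_k^2r_k^2\}.$$
Let $E_F$ denote expectation given $\tau$ with weight $F/g$. Differentiating the normal density gives
$$(T-\xi)\cdot\nabla\log g=3\sum_kr_k\{E_F[a_k^2/\tau_k^2]+\partial_kG(s)+E_Fq_k\}.$$
Apply (6), conditionally on $\tau$, to $-\frac12\sum_kr_ka_k^2/\tau_k^2$. This yields
$$-3\sum_kr_kE_F[a_k^2/\tau_k^2]\le6\operatorname{Ent}_0(F\mid\tau)/g+6G(s)-6G(s-\ell/2).$$

On substitution in (9), the terms in $\nabla G$ cancel. The remaining terms in $G$ are
$$7G(s)-6G(s-\ell/2)-G(s+3\ell),$$
which is nonpositive by convexity. So the braces in (9) are at most $6\operatorname{Ent}_0(F\mid\tau)/g+\sum_kh(\tau_k,E_Fq_k)$. Now use Jensen's inequality and $\operatorname{Ent}_0F=\operatorname{Ent}_0g+E_0\operatorname{Ent}_0(F\mid\tau)$. The last assertion is the same argument with no $x$ and $G=0$. ∎

**Lemma A.2.** *If $H(\nu\mid\pi)<\infty$, then*
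$$H(\nu\mid\pi_0)\le2H(\nu\mid\pi)+\kappa\log4,\qquad H(\nu\mid\pi_0)\le14\,\mathcal D(\nu)+7\kappa\log4 .$$

*Proof.* If $\rho$ has a log-concave density on $(0,\infty)$, then $q\mapsto E\rho^q/\Gamma(q+1)$ is log-concave for $q\ge0$ (Borell 1973). Therefore
$$E_\pi w=E_0w^2\le\Gamma(2\kappa+1)/\Gamma(\kappa+1)^2\le4^\kappa .$$
Since $H(\nu\mid\pi_0)=H(\nu\mid\pi)+E_\nu\log w$, the first bound follows from (6). The same argument, applied conditionally on $\tau$ and averaged over $\nu K$, gives
$$H(\nu\mid\pi_0)-H(\nu K\mid\pi_0)\le2\mathcal D(\nu)+\kappa\log4 .$$
Lemma A.1, for $F$ depending only on $x$, gives $H(\nu K\mid\pi_0)\le\frac67H(\nu\mid\pi_0)$. This extends to all densities by truncation and lower semicontinuity. Combining the last two inequalities proves the second bound. ∎

**Lemma A.3.** *Let $\psi(z)$ be bounded and locally Lipschitz, and put $q_k=z_k\partial_k\psi$. Suppose that $q_k/(1+z_k)$ is bounded, and that $|q_k|\le1/3$ when $z_k\le1$. Then*
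$$\operatorname{Ent}_0e^\psi\le C\,E_0\Big[e^\psi\sum_k\frac{q_k^2}{1+z_k}\Big].$$

*Proof.* We may assume $\psi$ is smooth, since averaging over coordinatewise dilations slightly less than one preserves the hypotheses. Let $F=e^\psi$ and $\bar F=E_0[F\mid x,\tau]$. Put
$$b_k=(1+\tau_k^2)1\{z_k\le1\}+(\tau_k^2/z_k^2+\tau_k^{-2})1\{z_k>1\}.$$
By (7), $E_0[b_k\mid z]\le C/(1+z_k)$. It is therefore enough to bound both terms of
$$\operatorname{Ent}_0F=E_0\operatorname{Ent}_0(F\mid x,\tau)+\operatorname{Ent}_0\bar F$$
by $CE_0[F\sum_kb_kq_k^2]$.

For the first term, apply Lemma A.1 to the variables $v_{ki}$. We have $v_{ki}\partial_{v_{ki}}\psi=q_k\tau_k^2v_{ki}^2/z_k^2$ and $\tau_k^2v_{ki}^2\le z_k^2$. So (8) bounds the corresponding value of $h$ by $5b_kq_k^2$.

For the second term, apply Lemma A.1 to $\bar F$. At fixed $v$ we have $\tau_k\partial_{\tau_k}\psi=q_k(1-a_k^2/z_k^2)$, so Jensen's inequality and (8) again control the terms in $h$. It remains to bound $\operatorname{Ent}_0(\bar F\mid\tau)$. Since $M\ge\sum_k\tau_k^{-2}D_k'D_k$, the Gaussian logarithmic Sobolev inequality gives
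$$\operatorname{Ent}_0(\bar F\mid\tau)\le\tfrac12E_0\Big[\sum_k\tau_k^2(\partial_{a_k}\bar F)^2/\bar F\ \Big|\ \tau\Big].$$
Thus it suffices to prove

$$\tau_k^2(\partial_{a_k}\bar F)^2\le C\bar F\,E_0[Fb_kq_k^2\mid x,\tau]. \tag{10}$$

By Cauchy–Schwarz we may fix the other coordinates of $z$, and we drop the index $k$. Put $t=z^2$, $t_0=a^2$ and $t_*=\min(1,\tau^2)/2$. The density of $t$ on $(t_0,\infty)$ is $(2\tau^2)^{-1}e^{-(t-t_0)/(2\tau^2)}$. Also $dF/dt=Fq/(2t)$ and
$$\tau\,\partial_a\bar F=E[\tau aFq/z^2].$$
On $\{t>t_*\}$ we have $(\tau a/z^2)^2\le\tau^2/z^2\le2b$. Cauchy–Schwarz therefore handles this part of the expectation.

Suppose that $t_0<t_*$. By the second mean value theorem, the remaining part equals $(a/\tau)(F(t_1)-F(t_0))$ for some $t_1\in[t_0,t_*]$. Put $F_*=F(t_*)$ and $\Delta=F-F_*$. On $[t_0,t_*]$,
$$-(t\Delta^2)'=-\Delta^2-\Delta Fq\le\tfrac12F_*Fq^2 .$$
Indeed, if $F\ge2F_*$ then $\Delta\ge F|q|$ and the middle expression is nonpositive. Otherwise it is at most $F^2q^2/4\le F_*Fq^2/2$. Integrating up to $t_*$ gives $t_0\Delta(t)^2\le\frac12F_*\int_{t_0}^{t_*}Fq^2$ for all $t\in[t_0,t_*]$. The square of the remaining part is thus at most
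$$2F_*\tau^{-2}\int_{t_0}^{t_*}Fq^2\,dt\le CF_*E[Fq^2;\,t\le t_*].$$
On $[t_*,2t_*]$ we have $F\ge F_*/2$, and this interval has probability at least $c\min(1,\tau^{-2})$. Hence $F_*\le C(1+\tau^2)\bar F$, which proves (10). ∎

Fix a smooth function $\Phi$ with $0\le\Phi'(s)\le s^{-1/2}$, with $\Phi'=0$ on $(0,1]$, and with $\Phi'(s)=s^{-1/2}$ for $s\ge2$. Define the cost
$$\omega(s,s')=(\Phi(s)-\Phi(s'))^2+\log\cosh\log(s/s'),\qquad\Omega(z,z')=\sum_k\omega(z_k,z_k').$$
Let $\mathcal W$ denote the least expected value of $\Omega$ over couplings of two laws. The cost has four properties:

$$\begin{gathered}\partial_s\partial_{s'}\omega<0,\qquad(s\,\partial_s\omega)^2\le8(1+s)\,\omega,\\(\sqrt s-\sqrt{s'})^2\le C\omega,\qquad\omega(s,s'')\le2\omega(s,s')+2\omega(s',s'').\end{gathered} \tag{11}$$

The first follows by differentiation, the second from $\tanh^2\le2\log\cosh$, and the fourth from convexity and $\cosh2u\le\cosh^4u$. For the third, use the first term of $\omega$ if $\max(s,s')\ge4$, and the second term otherwise.

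**Lemma A.4.** *Every law $\eta$ of $z$ satisfies $\mathcal W(\eta,\pi_0)\le CH(\eta\mid\pi_0)$.*

*Proof.* We follow Bobkov, Gentil and Ledoux (2001). For bounded continuous $\varphi$ and a small absolute $\epsilon\le1/3$, let
$$\psi_t(z)=\min_{z'}\{t\varphi(z')+\epsilon\Omega(z,z')\},\qquad0<t\le1,$$
and let $z^*$ be a minimizer. The function $\psi_t$ is bounded and locally Lipschitz. Almost everywhere,
$$\nabla\psi_t=\epsilon\nabla_z\Omega(z,z^*),\qquad\psi_t-t\partial_t\psi_t=\epsilon\Omega(z,z^*)\le2\|\varphi\|_\infty .$$
So Lemma A.3 applies. By (11), for small enough $\epsilon$,
$$\operatorname{Ent}_0e^{\psi_t}\le E_0[e^{\psi_t}(\psi_t-t\partial_t\psi_t)].$$
This says that $t^{-1}\log E_0e^{\psi_t}$ is nonincreasing. Since $\psi_t\le t\varphi$, letting $t\to0$ gives $\log E_0e^{\psi_1}\le E_0\varphi$. By (6), $E_\eta\psi_1-E_0\varphi\le H(\eta\mid\pi_0)$. By Kantorovich duality, the supremum of the left side over $\varphi$ is $\epsilon\mathcal W(\eta,\pi_0)$. ∎

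## 3. Interpolation toward the Posterior

**Lemma A.5.** *Let $\nu$ have a bounded density with respect to $\pi$, and let $\eta$ be the law of $z$ when $x\sim\nu$. There is a coupling of $Z_0\sim\eta$ and $Z_1\sim\pi$ with the following properties for $0<t\le1/2$.*

*(i) $Z_t=(1-t)Z_0+tZ_1$ has a density $f_t$ with respect to $\pi$, and $f_t(Z_t)\le f_0(Z_0)^{1-t}$ almost surely, where $f_0=d\eta/d\pi$.*

*(ii) The Fisher information along the path,*
$$J_t=\sum_k(Z_{1k}-Z_{0k})^2(Z_{tk}^{-1}+2Z_{tk}^{-2}),$$
*satisfies $EJ_t\le W/t$, where $W=C(N+H(\nu\mid\pi_0))$.*

*Proof.* Take an optimal coupling for $\Omega$. By (11), Lemma A.4, data processing, and Lemma A.2 applied to $\pi$,

$$E\,\Omega(Z_0,Z_1)\le2\mathcal W(\eta,\pi_0)+2\mathcal W(\pi,\pi_0)\le C(N+H(\nu\mid\pi_0)). \tag{12}$$

*Structure of the coupling.* The coupling is concentrated on an $\Omega$-cyclically monotone set $\Gamma$. There are potentials with $\varphi(z)\le\tilde\varphi(z')+\Omega(z,z')$ everywhere and equality on $\Gamma$ (Villani 2009, Theorem 5.10).

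For each set $Q$ in a compact exhaustion of the orthant, let $\varphi_Q(z)=\inf_{z'\in Q}\{\tilde\varphi(z')+\Omega(z,z')\}$. For large $Q$ this is locally semiconcave, and so twice differentiable almost everywhere. At such a point $z$, if $(z,z')\in\Gamma$ and $z'\in Q$, then
$$\nabla\varphi_Q(z)=\nabla_z\Omega(z,z'),\qquad\nabla^2\varphi_Q(z)\le\nabla_z^2\Omega(z,z').$$
By (11), the first equation determines $z'$. Thus $Z_1=T(Z_0)$ for a map $T$, which is almost surely injective by the symmetric argument. Differentiating the equation shows that $T$ has approximate derivative
$$\nabla T=(-\nabla^2_{zz'}\Omega)^{-1}(\nabla^2_z\Omega-\nabla^2\varphi_Q).$$
This is a positive diagonal matrix times a nonnegative definite matrix, so its eigenvalues are real and nonnegative.

*Proof of (i).* The map $T_t=(1-t)\mathrm{id}+tT$ is injective on the domain of $T$. Indeed, if $T_tz=T_t\hat z$, then $z_k-\hat z_k$ and $T_k(z)-T_k(\hat z)$ have opposite signs whenever $z_k\ne\hat z_k$. Exchanging the two targets would then lower the cost.

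Let $\phi_t$ be the Lebesgue density of $Z_t$. The change of variables formula (Ambrosio *et al.* 2008, Lemma 5.5.3), together with $\det\nabla T_t\ge(\det\nabla T)^t$, gives
$$\phi_t(Z_t)\le\phi_0(Z_0)^{1-t}\phi_1(Z_1)^t.$$
Log-concavity gives $\phi_1(Z_t)\ge\phi_1(Z_0)^{1-t}\phi_1(Z_1)^t$. Dividing proves (i).

*Proof of (ii).* Fix $k$, and write $s=Z_{0k}$, $s'=Z_{1k}$, $s_t=Z_{tk}$ and $\omega=\omega(s,s')$. By Cauchy–Schwarz and (11),
$$\frac{(s'-s)^2}{s_t}\le\frac{(\sqrt{s'}-\sqrt s)^2}{t(1-t)}\le\frac{C\omega}t .$$
Now consider $(s'-s)^2/s_t^2$. If $s'<4s$, it is at most $4(s'/s-1)^2\le C\omega$. If $s'\ge4s$ and $s\ge1$, it is bounded by the previous display. In the remaining case it is at most $\min(s'/s,1/t)^2$. We claim that

$$\Pr(s<1,\ s'\ge Rs)\le C\,E\omega/R\qquad(R\ge4). \tag{13}$$

Integrating this tail bound shows that the remaining case contributes at most $CE\omega/t$. Summing over $k$ and using (12) then proves (ii).

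To prove (13), condition on the other coordinates of $Z_0$. Cyclical monotonicity makes $s'$ a nondecreasing function of $s$. By Fact 2, the conditional density $\phi$ of $s$ is such that $e^s\phi(s)$ is nondecreasing.

If the event in (13) is nonempty, let $s_*$ be the supremum of its points, and put $\gamma=e^{s_*}\phi(s_*)$. The event has probability at most $\gamma s_*$. On $(s_*,2)$ we have $\phi\ge e^{-2}\gamma$ and $s'\ge Rs_*$. If $Rs_*\le4$, then $s'\ge2s$, and so $\omega\ge c$, on the interval $(s_*,Rs_*/2)$, whose length is at least $Rs_*/4$. If $Rs_*>4$, then $\omega\ge cRs_*$ on $(1,2)$ by (11). In both cases the conditional mean of $\omega$ is at least $cR\gamma s_*$, which gives (13). ∎

By Fact 4 and Cauchy–Schwarz, every function $0\le\varphi(\tau)\le1$ satisfies

$$\Big|\frac d{dt}E[\varphi(\tau)\mid z=Z_t]\Big|\le\tfrac12\sqrt{J_t}. \tag{14}$$

**Lemma A.6.** *Let $S$ be a set of values of $x$ with $\pi(S)=e^{-L}\le1/2$. Its conductance $\vartheta=\mathcal E(1_S)/\pi(S)$ satisfies $\vartheta^2\ge cL/(N+L)$.*

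*Proof.* We have $\vartheta>0$ because $P$ has a positive density, and we may assume $\vartheta\le0.01$. Apply Lemma A.5 to $\nu=\pi(\cdot\mid S)$. By Lemma A.2, $W\le C(N+L)$. Also $f_t\le e^{(1-t)L}$.

Put $\varphi=\pi(S\mid\tau)$ and $g(z)=E[\varphi\mid z]$. Then $E_\pi g=e^{-L}$ and $Eg(Z_0)=1-\vartheta$. Moreover,
$$E_\pi[g(1-g)]\le E_\pi|g-1_S|\le E_\pi|\varphi-1_S|=2\vartheta e^{-L}.$$
Hence $\Pr(0.8\le g(Z_t)\le0.9)\le C\vartheta$ for $t\le1/2$. At $t_0=(\log2)/(2L)$ we have $Eg(Z_{t_0})\le e^{-t_0L}=2^{-1/2}$.

Let $\chi_t$ be $10(g(Z_t)-0.8)$, truncated to $[0,1]$. Then $E\chi_0\ge0.9$, while $E\chi_{t_0}\le2^{-1/2}/0.9<0.8$.

For $s\in[t/2,t]$ we have $Z_s\ge Z_t/2$ coordinatewise, so $J_s\le4J_t$. Split according to whether $J_t>R$. By (14),
$$E|\chi_t-\chi_{t/2}|\le\frac W{tR}+C\sqrt R\,t\vartheta .$$
The choice $R^{3/2}=W/(t^2\vartheta)$ makes this at most $C(Wt\vartheta^2)^{1/3}$. Summing over $t=2^{-j}t_0$, $j\ge0$, gives $0.1\le C(Wt_0\vartheta^2)^{1/3}$, as required. ∎

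Lemma A.6 will control density ratios up to $e^{O(N)}$. Larger ratios need the following bound.

**Lemma A.7.** *If $H(\nu\mid\pi)<\infty$, then $H(\nu\mid\pi)\le CN(\mathcal D(\nu)+1)$.*

*Proof.* Write $\nu=f\pi$, $H=H(\nu\mid\pi)$ and $\mathcal D=\mathcal D(\nu)$. We first show that if $f\le e^L$, then

$$H\le L/2+C_1N(\mathcal D+1). \tag{15}$$

*The case $\mathcal D\ge N$.* Put $\bar\rho=E_0\rho$. Under $\pi_0$ the density of $\rho$ is nonincreasing and log-concave. Its survival function is then log-concave, which forces the density at zero to be at most $1/\bar\rho$. Thus $E_0(\bar\rho/\rho)^{1/2}\le3$, and (6) gives
$$E_\nu\log(\bar\rho/\rho)\le2H(\nu\mid\pi_0)+2\log3 .$$
Also $\log E_0(\rho/\bar\rho)^\kappa\le N^2$, by Jensen's inequality if $\kappa\le1$ and by Borell's inequality otherwise. Lemma A.2 now gives
$$H=H(\nu\mid\pi_0)-E_\nu\log w\le CN(N+\mathcal D)\le CN\mathcal D.$$

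*The case $\mathcal D<N$.* By Lemma A.2 we may take $W=CN\ge1$ in Lemma A.5. Put $t=1/(4W)$. By (14), the expected total variation distance between the laws of $\tau$ given $Z_0$ and given $Z_t$ is at most $\sqrt{Wt}=1/2$. Draw $\tau^{0}$ and $\tau^{t}$ from these laws so that the event $\mathcal C=\{\tau^0=\tau^t\}$ has probability at least $1/2$.

For $s\in\{0,t\}$ we have $E[\bar f(\tau^s)/f_s(Z_s)]\le1$. Hence $e_s=\log_+(\bar f(\tau^s)/f_s(Z_s))$ has mean at most one. By Lemma A.5(i),
$$\log\bar f(\tau^0)\le(1-t1_{\mathcal C})\log f_0(Z_0)+e_0+e_t .$$
The left side has mean $H-\mathcal D$. Data processing gives $H-\mathcal D\le E\log f_0(Z_0)\le H$. Since $\log f_0\le L$, it follows that $E[1_{\mathcal C}\log f_0(Z_0)]\ge H-\mathcal D-L/2$. Taking expectations gives $t(H-\mathcal D-L/2)\le\mathcal D+2$, which proves (15).

*General densities.* Put $B=4C_1N$ and $I=\lfloor\log_+f(x)/B\rfloor$. Let $u_j=\nu(I=j)$ and $\nu_j=\nu(\cdot\mid I=j)$. For $j\ge1$, the log density of $\nu_j$ is at most $H(\nu_j\mid\pi)+B$. So (15) gives
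$$H(\nu_j\mid\pi)\le B+2C_1N(\mathcal D(\nu_j)+1).$$
The sum $\sum_ju_j\mathcal D(\nu_j)$ equals $\mathcal D$ plus the conditional Shannon entropy of $I$ given $\tau$. Comparison with a geometric law bounds that entropy by $1+E_\nu I\le1+(H+1)/B$. Therefore
$$H\le Bu_0+\sum_{j\ge1}u_jH(\nu_j\mid\pi)\le B+2C_1N(\mathcal D+2)+(H+1)/2 .$$
Rearranging proves the lemma. ∎

## 4. Proof of Theorem 3.1

### 4.1 Part (a)

We use Cheeger's inequality (Lawler and Sokal 1988) in this form: if $g\ge0$ and every subset of $\{g>0\}$ has conductance at least $\vartheta$, then $\mathcal E(g)\ge\frac12\vartheta^2Eg^2$. Apply it, with Lemma A.6, to the positive and negative parts of a function centered at a median. This gives $\operatorname{Var}g\le CN\mathcal E(g)$, which is the spectral gap.

Now let $\nu=f\pi$ have finite relative entropy, and put $\mathcal D=\mathcal D(\nu)$. It suffices to prove that $E[f\log f-f+1]\le CN\mathcal D$.

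*Small values of $f$.* On $\{f<16\}$ the integrand is at most $C(\sqrt f-1)^2$. Also
$$E(\sqrt f-1)^2\le2\operatorname{Var}\sqrt f\le CN\mathcal D .$$

*Intermediate values.* As in Bakry *et al.* (1995), let $g_j=\min\{(\sqrt f-2^j)_+,2^j\}$ for $j\ge1$. Then $\sum_j\mathcal E(g_j)\le\mathcal E(\sqrt f)\le\mathcal D$ and $\pi(g_j>0)\le4^{-j}$. By Lemma A.6,
$$\mathcal E(g_j)\ge c\min(j/N,1)\,4^j\,\pi(\sqrt f\ge2^{j+1}).$$
Summing over $j$ gives $E[f\min(\log f,N);\,f\ge16]\le CN\mathcal D$. With $\Lambda=(32e^N)^2$, it follows that
$$E[f\log f;\,16\le f<\Lambda]\le CN\mathcal D,\qquad u_*:=E[f;\,f\ge16e^N]\le C\mathcal D .$$

*Large values.* By Lemma A.7 there is $\delta=c/N\le1$ such that, for all $\nu'$,

$$H(\nu'K\mid\pi)\le(1-\delta)H(\nu'\mid\pi)+1. \tag{16}$$

Define $\gamma(x)=\int\log_+(f(x)/\bar f(\tau))\,K(x,d\tau)$. Since $r\log_+r\le(r\log r-r+1)+r$,
$$E[f\gamma;\,f\ge\Lambda]\le\mathcal D+u_*\le C\mathcal D .$$
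Let $S=\{f\ge\Lambda,\ \gamma\le\frac\delta4\log f\}$. The last display bounds the integral of $f\log f$ over $\{f\ge\Lambda\}\setminus S$ by $C\mathcal D/\delta$.

It remains to treat $S$. Suppose that $u=\nu(S)>0$, and let $\nu'=\nu(\cdot\mid S)$. Put
$$\psi=1\{\bar f\ge\sqrt\Lambda\}\log(\bar f/u)\ge0 .$$
For $x\in S$, Markov's inequality gives $K(x,\{\bar f<\sqrt{f(x)}\})\le\delta/2$. Hence
$$E_{\nu'K}\psi\ge(1-\delta/2)H(\nu'\mid\pi)-E_{\nu'}\gamma .$$
By Jensen's inequality, $E[\bar f;\,\bar f\ge\sqrt\Lambda]\le2E(\bar f-16e^N)_+\le2u_*$. Thus $\log Ee^\psi\le2u_*/u$, and (6) and (16) give
$$E_{\nu'K}\psi\le(1-\delta)H(\nu'\mid\pi)+1+2u_*/u .$$
Comparing these two bounds, and using $u\le u_*$,
$$E[f\log f;S]\le uH(\nu'\mid\pi)\le\frac2\delta\big(E[f\gamma;S]+u+2u_*\big)\le CN\mathcal D .$$
This proves (a). ∎

### 4.2 Part (b)

Put $d=p+N$. Rescaling $x$ in (3) and differentiating shows that $E_\pi[x'Ax+\sum_ka_k]=d$.

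Let $\zeta$ have independent standard half-normal coordinates, independent of $x\sim\pi$, and put $Y=x'M(\zeta)x$. The variables $\zeta_k^{-2}$ are stable of index $1/2$. So, given $x$, the sum $\sum_ka_k^2/\zeta_k^2$ has the law of $(\sum_ka_k)^2/\zeta_1^2$. Consequently

$$EY^{1/4}\le C\sqrt d. \tag{17}$$

Every $K(x_0,\cdot)$ is a product measure whose factors have increasing likelihood ratios with respect to the half-normal law. It therefore stochastically dominates $\zeta$.

Write $\nu_t=P^t(x_0,\cdot)$ and $H_t=H(\nu_t\mid\pi)$.

*The first step.* Let $\mathcal Z$ be the integral of the right side of (3), and let $\mathcal Z(\tau)=\int\rho^\kappa e^{-x'M(\tau)x/2}dx$. The latter is nondecreasing in $\tau$. The density of $K(x_0,\cdot)$ with respect to $\pi$ is at most $e^{S_0}\mathcal Z/\mathcal Z(\tau)$.

Rescaling gives $\mathcal Z(\zeta)\ge s^d\mathcal Z\,E[e^{-s^2Y/2}\mid\zeta]$ for every $s>0$. Choose $s^{-1/2}=2E[Y^{1/4}\mid\zeta]$, so that $s^2Y\le1$ with conditional probability at least $1/2$. By (17) and Jensen's inequality,
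$$H_1\le S_0+E\log(\mathcal Z/\mathcal Z(\zeta))\le S_0+Cd\log d .$$

*The fast phase.* Given $\tau$, the variable $\rho$ has the law of $R(\tau)\chi_N$, where $R(\tau)^2=\sup_x\rho^2/(x'M(\tau)x)$. The function $R$ is nondecreasing. So for $t\ge1$,
$$E_{\nu_t}\log\rho\ge E\log R(\zeta)-C\ge E_\pi\log\rho-\tfrac12E\log Y-C\ge E_\pi\log\rho-C\log d .$$
Since $E_\pi\log w\ge0$, this gives $-E_{\nu_t}\log w\le CN\log d$. Lemma A.2 then yields $H_t\le14\mathcal D(\nu_t)+CN\log d$. Hence
$$H_{t+1}\le\tfrac{13}{14}H_t+CN\log d,$$
and $H_t\le CN\log d$ after $C\log(d+S_0)$ iterations.

*The final phase.* By (a), a further $CN\log(CN\log d/\varepsilon)$ iterations reduce the entropy to $\varepsilon$. The stated bound follows from $N\log\log d\le N\log N+\log d$ and $d\le(p+1)N$. ∎

## 5. Proof of Proposition 3.2

(a) Take $X=(\tilde y,\tilde y)$, and rescale $x$ by $\lambda$. As $\lambda\to0$, the law of $\theta$ converges, with all its moments, to the density proportional to
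$$(\theta_1+\theta_2)^\kappa\,1\{\theta_1+\theta_2>0\}\,e^{-|\theta_1|-|\theta_2|}.$$
In this limit $a_1+a_2$ is gamma with shape $N+1$, and is independent of the direction of $\theta$. The positive quadrant has probability $N/(N+1)\ge1/2$, and on it $a_1/(a_1+a_2)$ is uniform. Thus
$$Ea_1=(N+1)/2,\qquad\operatorname{Var}a_1\ge(N+1)(N+2)/24 .$$
Given $x$, the variable $\tau_1^2$ has mean $a_1+1$ and variance $a_1+2$. The $x$-chain and the $\tau$-chain have the same gap, so the gap is at most $(Ea_1+2)/\operatorname{Var}a_1$. The limit of this ratio is at most
$$\frac{12(N+5)}{(N+1)(N+2)}<\frac{15}N .$$
For the entropy statement, take $\nu=(1+\epsilon g)\pi$ with $g$ bounded and centered, and let $\epsilon\to0$. The entropy ratio tends to $\|Pg\|^2/\|g\|^2$, whose supremum is $(1-\text{gap})^2$.

(b) Rescale $\theta$ by $\lambda$, which replaces $X$ by $X/\lambda$. By Scheffé's lemma, it suffices to prove the bound with $3/4$ in place of $1/2$ when $X=0$.

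In that case the coordinates of $\theta$ are independent copies of a reversible chain $P_1$ with nonnegative spectrum and standard Laplace stationary law. After one step from zero, each coordinate is a product of two independent standard normals. Its density $1+g$ with respect to the Laplace law has a logarithmic singularity at zero and is bounded away from zero's neighborhood, so $g\in L^4$.

At the next step $\tau_1^2$ has mean $1+2/\pi$, whereas its stationary mean is $2$. Hence $\gamma=\langle g,P_1g\rangle/\|g\|^2$ is positive. By the spectral theorem and Jensen's inequality, the mean of $g$ at time $t\ge1$ is
$$\langle g,P_1^{t-1}g\rangle\ge\gamma^{t-1}\|g\|^2 .$$
Its second moment is at most $\|1+g\|_2\|g\|_4^2$. Chebyshev's inequality for $p^{-1}\sum_jg(\theta_j)$ shows that the total variation distance is at least $1-C/(p\gamma^{2t})$, which proves (b). ∎

## 6. Proofs of the Corollaries

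We use three standard facts.

First, if the squared maximal correlation of $U$ and $V$ is at most $1-1/B$, then every $F(U,V)$ satisfies

$$\operatorname{Var}F\le2B\{E\operatorname{Var}(F\mid U)+E\operatorname{Var}(F\mid V)\}. \tag{18}$$

Second, suppose that $U$ is real with Poincaré constant $B_1$, and that the Fisher information of $V$ about $U$ is at most $B_2$. Then we may take $B=1+B_1B_2$. Indeed, the squared derivative of $E[g(V)\mid U]$ is at most $B_2\operatorname{Var}(g\mid U)$.

Third, let $\Pi_1,\dots,\Pi_j$ be the orthogonal projections that update the blocks, and suppose that

$$\operatorname{Var}F\le B\sum_i\|F-\Pi_iF\|^2 . \tag{19}$$

Let $F_0=F,F_1,\dots$ be the successive projections of a centered $F$ in one scan, possibly with merged blocks. The total loss of squared norm is $\Delta=\sum_l\|F_l-F_{l-1}\|^2$. Each $\Pi_i$ fixes some $F_l$, so $\|F-\Pi_iF\|^2\le\|F-F_l\|^2\le j\Delta$. The squared norm of the scan is therefore at most $1-1/(j^2B)$.

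**Corollary 3.3.** By Theorem 3.1(a), (18) holds for $(x,\tau)$ with $B=CN$. Including $\mu$ changes nothing, because it is independent of $\tau$ given $x$.

Given $\tau$, the precision $\sigma^{-2}$ is gamma with shape $N/2$. Its logarithm has a log-concave density with variance at most $6/N$. A log-concave law on the line has Poincaré constant at most twelve times its variance (Bobkov 1999). The Fisher information of $(\mu,\beta)$ about $\log\sigma^{-2}$ is $(p+1)/2$.

So, conditionally on $\tau$, (18) holds for the coefficients and $\sigma^2$ with $B=C(1+p/N)$. Combining the two inequalities gives (19) with $B=C(N+p)$. ∎

**Corollary 3.4.** Conditionally on $\lambda$, the inequality just proved holds with a constant free of $\lambda$. Also $\lambda$ and $x$ are independent given $\tilde\tau$. So (19) for the four blocks will follow from (18) once the maximal correlation of $\lambda$ and $\tilde\tau$ is shown to be less than one.

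Put $S=\sum_ka_k$. The Fisher information of $\tilde\tau$ about $\log\lambda$ is
$$\operatorname{Var}(\|\tau\|^2\mid\lambda)=2m+E[S\mid\lambda]+\operatorname{Var}(S\mid\lambda).$$
Rescaling in (3) gives $E[S\mid\lambda]\le d$ and $E[S^2\mid\lambda]\le d(d+1)$. The information is thus bounded in $\lambda$, and it remains to prove a Poincaré inequality for $\log\lambda$.

The posterior density of $\log\lambda$ is proportional to $\lambda^{2r_0}e^{-\delta_0\lambda^2}\mathcal L(\lambda)$, where
$$\mathcal L(\lambda)=E\int_0^\infty\rho^\kappa e^{-\|\rho\tilde y-X\theta/\lambda\|^2/2-b\rho^2}d\rho$$
and $\theta$ has density proportional to $e^{-\sum_k\|D_k\theta\|}$. The function $\mathcal L$ is positive and continuous, and has a finite positive limit at infinity.

Let $j$ be the rank of $X$. Let $\phi$ be the density of $X\theta$ on the column space of $X$. It is positive, continuous and exponentially decaying. Split $\tilde y=y_\parallel+y_\perp$ along that space. Then
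$$\mathcal L(\lambda)=\lambda^j\int_0^\infty\rho^\kappa e^{-\rho^2(b+\|y_\perp\|^2/2)}\int e^{-\|v\|^2/2}\phi(\lambda\rho y_\parallel+\lambda v)\,dv\,d\rho .$$
If $b+\|y_\perp\|>0$, dominated convergence shows that $\mathcal L(\lambda)\asymp\lambda^j$ as $\lambda\to0$. Otherwise, substituting $\rho'=\lambda\rho$ shows that $\mathcal L(\lambda)\asymp\lambda^{j-N}$.

In either case the density of $\log\lambda$ is comparable to a power of $\lambda$ near $\lambda=0$, and propriety means that the power is positive. For large $\lambda$ it is comparable to $\lambda^{2r_0}e^{-\delta_0\lambda^2}$. It is therefore within constant factors of a log-concave density on the line, and so satisfies a Poincaré inequality. ∎
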